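\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tcN}{\widetilde{\mathcal{N}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\om}{\overline{m}}
\newcommand{\oM}{\overline{M}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Identification and Asymptotic Normality\\
for Causal Peer Effects with Double Negative Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

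\begin{abstract}
Observational studies of peer influence must contend with hidden common causes and with dependent observations. Egami and Tchetgen Tchetgen showed that two negative controls identify the average causal peer effect, and that a generalized method of moments estimator of it is consistent and asymptotically normal under $\psi$-network dependence. Their proof imports a network law of large numbers and a network central limit theorem, the latter resting on Stein's method and a smoothing argument. In this article, we give a short proof that imports neither. One truncation inequality bounds every covariance that arises, a Taylor expansion of the characteristic function gives normality, and the law of large numbers falls out along the way. The moment, decay and density conditions are unchanged. We also show that the density condition is needed only up to the cutoff distance in the decay condition.
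\end{abstract}

\section{Introduction}

Friends behave alike, and researchers often want to know how much of the resemblance is due to influence. Two obstacles stand in the way. Unrecorded traits can drive both friendship and behavior, and observations from a single network are dependent. \citet{ett}, hereafter ETT, address the first obstacle with a negative control outcome and a negative control exposure, and the second with the $\psi$-dependence framework of \citet{kms}, hereafter KMS. Their main result has two parts. The average causal peer effect is nonparametrically identified (their Theorem~2), and its generalized method of moments (GMM) estimator is consistent and asymptotically normal (their Theorem~3).

Nearly all the difficulty lies in the second part, and most of it sits inside two citations. Consistency is deduced from the KMS law of large numbers, by way of a uniform law and a theorem on extremum estimators. Normality is deduced from the KMS central limit theorem, by way of the Hessian of the GMM criterion. That central limit theorem in turn uses a general covariance inequality and a corollary of it, a bound on the Stein operator, bounds on solutions of Stein's equation, and a smoothing of indicator functions (Theorem~A.1, Corollary~A.2 and Lemmas~A.2--A.3 of KMS).

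In this paper, we prove both parts from first principles. Our contribution consists of three simplifications. First, a single covariance inequality, proved in one paragraph, handles nearby and distant units alike and produces every exponent in the dependence assumption. Second, we work only with the test functions $e^{\iota tx}$, where $\iota=\sqrt{-1}$, so there is no Stein equation to solve and nothing to smooth. The first step of this argument already gives the law of large numbers. Third, we pass directly from sums to the estimator, without a uniform law, second derivatives or a multivariate limit theorem. Beyond calculus and elementary probability, the only result we quote is L\'evy's continuity theorem. What we give up is the Berry--Esseen bound of KMS, which is no part of the ETT theorem.

Section~\ref{sec:net} states the theorems, and Section~\ref{sec:sums} states the three lemmas behind them. Section~\ref{sec:ext} weakens the assumptions, and Section~\ref{sec:con} closes with some remarks. The supplementary material after the references contains all proofs.

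\subsection*{Related Literature}

The identification argument is due to \citet{miao} and was carried over to networks by ETT. It is already elementary. We condense it to one display and claim no new idea there.

Proving normality through a differential equation for the characteristic function goes back to \citet{stein} and \citet{tikh}. The form we use is that of \citet{bolt} for mixing fields on a lattice, which \citet{dlly} applied to transitive graphs under covariance bounds for Lipschitz functions. Such bounds were introduced by \citet{dl}, and truncation is the classical way to extend covariance inequalities to unbounded variables \citep[e.g.,][]{davydov}. The closest work to ours is KMS. Our three error terms have counterparts in their Stein bound, and counting tuples by their closest pair of units is their idea. Our linearization of the first-order condition is the standard one \citep[Theorem~3.2]{nm}.

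Later work in this framework, including the GMM theory of \citet{sasaki} and the variance theory of \citet{yap}, continues to rely on the KMS limit theorems. We know of no earlier proof of the ETT theorem that avoids them.

\section{Double Negative Controls on a Single Network}
\label{sec:net}

\subsection{Notation and Definitions}

Units $1,\ldots,n$ are the nodes of an undirected network with shortest-path distance $d$. For sets of units, $d(I,J)=\min_{i\in I,j\in J}d(i,j)$. Write
\[
\cN(i;s)=\{j:d(i,j)=s\},\qquad \tcN(i;s)=\{j:d(i,j)\le s\},
\]
so that $\tcN(i;-1)$ is empty. As in ETT, probabilities are conditional on the network. We fix a sequence of networks along which their almost sure conditions hold, and we usually omit the index $n$.

For unit $i$ we observe the follow-up outcome $Y_i$ (written $Y_{i2}$ in ETT), a treatment $A_i$ summarizing the baseline behavior of peers, covariates $X_i$, a negative control outcome $W_i$ and negative control exposures $Z_i$. The confounder $U_i$ is unobserved. Potential outcomes satisfy $Y_i=Y_i(A_i)$, and the average causal peer effect (ACPE) is
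\[
\tau(a,a')=\frac1n\sum_{i=1}^n\E\{Y_i(a)-Y_i(a')\}.
\]

\subsection{Nonparametric Identification}

The following is Assumption~2 of ETT.

\begin{assumption}\label{as:id}
For every unit $i$ and treatment value $a$:
\begin{enumerate}
\item \textnormal{(Latent Ignorability).} $Y_i(a)\indep A_i\mid U_i,X_i$.
\item \textnormal{(Negative Controls).} $W_i\indep A_i\mid U_i,X_i$, and each of $Y_i$ and $W_i$ is independent of $Z_i$ given $(A_i,U_i,X_i)$.
\item \textnormal{(Confounding Bridge).} For a function $h$ common to all units,
\[
\E\{Y_i-h(W_i,a,X_i)\mid A_i=a,U_i,X_i\}=0.
\]
\item \textnormal{(Relevance).} For every $x$, a square integrable $f(W_i)$ with $\E\{f(W_i)\mid Z_i,A_i=a,X_i=x\}=0$ almost surely is itself zero almost surely.
\end{enumerate}
\end{assumption}

We keep the conventions implicit in ETT. The expectations exist, and bridge functions lie in the square integrable class of item~4. Conditioning on $A_i=a$ is meaningful, with the stated independences, for almost every $(U_i,X_i)$; this is the usual positivity requirement.

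\begin{theorem}[ETT, Theorem~2]\label{th:id}
Under Assumption~\ref{as:id}, $h$ is the almost surely unique solution of
\begin{equation}\label{eq:obs}
\E\{Y_i-h(W_i,A_i,X_i)\mid Z_i,A_i,X_i\}=0,
\end{equation}
and $\E\{Y_i(a)\}=\E\{h(W_i,a,X_i)\}$ for every $i$ and $a$. In particular,
\[
\tau(a,a')=\frac1n\sum_{i=1}^n\E\{h(W_i,a,X_i)-h(W_i,a',X_i)\}.
\]
\end{theorem}

The proof is in Section~\ref{app:id}. Applying it under the law of a connected dyad gives Theorem~1 of ETT.

\subsection{Estimation and Inference}

The setting for estimation in ETT is a correctly specified model $h=h(\cdot\,;\gamma_0)$ and an expected peer effect that is the same for all units. For $\theta=(\tau,\gamma)\in\Theta$ and a chosen vector function $\eta$, put
\[
m_i(\theta)=\begin{pmatrix}
\tau-h(W_i,a,X_i;\gamma)+h(W_i,a',X_i;\gamma)\\
\{Y_i-h(W_i,A_i,X_i;\gamma)\}\,\eta(A_i,Z_i,X_i)
\end{pmatrix},
\qquad \om(\theta)=\frac1n\sum_{i=1}^n m_i(\theta),
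\]
and let $\oM(\theta)$ be the Jacobian of $\om$. By Theorem~\ref{th:id}, $\E\{m_i(\theta_0)\}=0$ at $\theta_0=(\tau(a,a'),\gamma_0)$. Given a symmetric positive definite matrix $\Omega$, let $\hth$ minimize $\om(\theta)^\top\Omega\,\om(\theta)$ over $\Theta$. Its first coordinate $\widehat\tau(a,a')$ is the double negative control (DNC) estimator. With $e_1$ the first coordinate vector, define
\begin{align*}
M_0&=\E\{\oM(\theta_0)\}, & \Gamma_0&=(M_0^\top\Omega M_0)^{-1}M_0^\top\Omega,\\
\Lambda_0&=\Var\{\sqrt n\,\om(\theta_0)\}, & \sigma^2&=e_1^\top\Gamma_0\Lambda_0\Gamma_0^\top e_1.
\end{align*}

\begin{definition}[$\psi$-Network Dependence]
Let $\beta_s=\beta_{n,s}\ge0$ be bounded uniformly in $n$ and $s$, with $\beta_0=1$. An array $(V_i)$ is $\psi$-dependent with these coefficients if there is a constant $\lambda\ge1$ such that
\begin{equation}\label{eq:psi}
|\Cov\{f(V_I),g(V_J)\}|\le\lambda|I||J|\,(\|f\|_\infty+\Lip f)(\|g\|_\infty+\Lip g)\,\beta_s
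\end{equation}
whenever $d(I,J)\ge s\ge1$ and $f,g$ are bounded and Lipschitz. Here $V_I=(V_i)_{i\in I}$, and Lipschitz constants refer to the metric $\sum_i\|x_i-y_i\|$.
\end{definition}

Inequality~\eqref{eq:psi} holds trivially for $s=0$. We also take it to hold for $s=\infty$ with $\beta_\infty=0$, so that dependence travels only along paths. This convention is vacuous on a connected network, and Section~\ref{sec:ext} removes it altogether. The next condition is Assumption~3 of ETT.

\begin{assumption}\label{as:dep}
For each $\theta$, the arrays $m_i(\theta)$ and $\partial m_i(\theta)/\partial\theta$ are $\psi$-dependent with coefficients $\beta_s$. For some $p>4$ and integers $\xi=\xi_n\to\infty$:
\begin{enumerate}
\item \textnormal{(Decay).} $\beta_\xi^{1-1/p}=o(n^{-3/2})$.
\item \textnormal{(Density).} $\sum_{s\ge0}r_n(s,\xi;\nu)\,\beta_s^{1-(\nu+2)/p}=o(n^{\nu/2})$ for $\nu=1,2$, where $r_n(s,\xi;\nu)$ equals
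\[
\inf_{\alpha>1}\Big\{\frac1n\sum_i\max_{k\in\cN(i;s)}|\tcN(i;\xi)\setminus\tcN(k;s-1)|^{\nu\alpha}\Big\}^{\frac1\alpha}
\Big\{\frac1n\sum_i|\cN(i;s)|^{\frac{\alpha}{\alpha-1}}\Big\}^{1-\frac1\alpha}
\]
and an empty maximum is zero.
\end{enumerate}
\end{assumption}

\begin{assumption}[GMM Regularity]\label{as:gmm}\leavevmode
\begin{enumerate}
\item $\Theta$ is compact, $\theta_0$ is interior, and each $m_i$ is almost surely differentiable.
\item For each $\theta$, the entries of $m_i(\theta)$ and $\partial m_i(\theta)/\partial\theta$ have $p$th absolute moments bounded uniformly in $i$ and $n$.
\item $\om$ and $\oM$ are stochastically equicontinuous: for $F\in\{\om,\oM\}$ and every $c>0$,
\[
\lim_{\delta\downarrow0}\limsup_n\Pr\Big\{\sup_{\|\theta-\theta'\|\le\delta}\|F(\theta)-F(\theta')\|>c\Big\}=0.
\]
\item For large $n$, the following are bounded away from zero: $\|\E\{\om(\theta)\}\|$ for each fixed $\theta\ne\theta_0$, the least eigenvalue of $M_0^\top M_0$, and $\sigma^2$. Also $\tr\Lambda_0=O(\sigma^2)$.
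\end{enumerate}
\end{assumption}

\begin{theorem}[ETT, Theorem~3]\label{th:est}
Under Assumptions~\ref{as:id}--\ref{as:gmm},
\[
\widehat\tau(a,a')\xrightarrow{p}\tau(a,a')
\qquad\text{and}\qquad
\frac{\widehat\tau(a,a')-\tau(a,a')}{\sqrt{\sigma^2/n}}\xrightarrow{d}\textnormal{Normal}(0,1).
\]
\end{theorem}

The proof is in Section~\ref{app:est}.

\paragraph{Remark.}
Items 1--3 of Assumption~\ref{as:gmm} appear in the list of regularity conditions in ETT. Item~4 spells out how their remaining conditions are to be read as $n$ grows. ETT require a unique root and a full-rank $M_0$, and they divide by $\sigma$. Their proof treats the population criterion as fixed and uses $M_0$ and $\Lambda_0$ as limits. Item~4 holds whenever $\E\{\om(\theta)\}$, $M_0$ and $\Lambda_0$ are fixed, or converge to limits, with these properties. It therefore covers that setting, and it does not require convergence. Imposing the conditions separately for each $n$ would make the theorem false, as the following example shows.

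\paragraph{Example (Degenerate Sequences).}
Link the units in disjoint pairs and let $U,W,Z,X$ be constant. Take $h=\gamma A$, $\eta=A$ and $Y_i(a)=\gamma_0a+\epsilon_i$, with all the $A_i$ and $\epsilon_i$ independent. Assumption~\ref{as:dep} holds with $\beta_s=0$ for $s\ge1$.

First let $A_i$ be Bernoulli$(n^{-2})$ and $\epsilon_i$ standard normal. For each $n$ the root is unique and $M_0$ has full rank. Yet with probability tending to one nobody is treated, so no estimator is consistent for all $\gamma_0$.

Next let $A_i$ be a fair sign, $(a,a')=(1,-1)$, $\gamma_0=0$ and $\Theta=[-3,3]^2$. Let $\epsilon_i=\pm1$ with probability $1/(2n)$ each and $\epsilon_i=0$ otherwise. Then $\sigma^2=4/n>0$, but the standardized estimator equals the integer $\sum_iA_i\epsilon_i$ and cannot be asymptotically normal. \qed

\section{Limit Theory for Network Sums}
\label{sec:sums}

Call a real array $(V_i)$ \emph{admissible} if it is centered, has uniformly bounded $p$th absolute moments, and is $\psi$-dependent with coefficients satisfying Assumptions~\ref{as:dep}.1 and~\ref{as:dep}.2. Below, $C$ denotes constants that do not depend on $n$ or on the units involved.

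Say that a function on $\R^I$ has \emph{degree} $q\ge0$ if, for every $K\ge1$, its supremum norm and Lipschitz constant on $[-K,K]^I$ are at most $CK^q$. Thus $x$ has degree one, and $xy$ and $|x|y$ have degree two, also when $y=x$. For $|u|\le1$, the functions $\cos(u\sum_jx_j)$ and $\sin(u\sum_jx_j)$ have degree zero, whatever the number of variables. This is why one inequality suffices.

\begin{lemma}[Covariance]\label{lem:cov}
Let $(V_i)$ be admissible, and let $f$ and $g$ have degrees adding up to $q\le4$. If $d(I,J)\ge s\ge0$, then
\[
|\Cov\{f(V_I),g(V_J)\}|\le C|I||J|\,\beta_s^{1-q/p}.
\]
\end{lemma}

The density condition enters only through the next lemma. Write $i\sim j$ if $d(i,j)\le\xi$, and let $\cP$ be the set of ordered pairs $(i,j)$ with $i\sim j$, including those with $i=j$.

\begin{lemma}[Counting]\label{lem:count}
Under Assumption~\ref{as:dep}.2, $|\cP|=o(n^{3/2})$,
\[
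\sum_{(i,j)\in\cP}\sum_k\beta_{d(\{i,j\},\{k\})}^{1-3/p}=o(n^{3/2}),
\qquad\text{and}\qquad
\sum_{(i,j)\in\cP}\sum_{(k,l)\in\cP}\beta_{d(\{i,j\},\{k,l\})}^{1-4/p}=o(n^2).
\]
\end{lemma}

Together these lemmas give both limit theorems.

\begin{lemma}[Sums]\label{lem:clt}
Let $(V_i)$ be admissible, $S=\sum_iV_i$ and $v^2=\Var(S)$. Then $v^2=o(n^{3/2})$, and hence $S/n=o_p(n^{-1/4})$. If $\liminf_n v^2/n>0$, then $S/v\xrightarrow{d}\textnormal{Normal}(0,1)$.
\end{lemma}

The three proofs are in Sections~\ref{app:cov}--\ref{app:clt}.

\section{Extension: Distant Units and Unbalanced Variances}
\label{sec:ext}

The density condition sums over finite distances, so it says nothing about units in different components, such as students in different schools. One more truncation shows that the decay condition alone controls all distances beyond $\xi$, finite or not. In addition, the comparison between $\Lambda_0$ and $\sigma^2$ is unnecessary when second derivatives are controlled, as they must be for the Hessian expansion in ETT.

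\begin{theorem}\label{th:ext}
Theorem~\ref{th:est} remains true after either or both of the following changes.
\begin{enumerate}
\item The convention $\beta_\infty=0$ is dropped, and the sums in Assumption~\ref{as:dep}.2 are restricted to $s\le\xi$.
\item The condition $\tr\Lambda_0=O(\sigma^2)$ is replaced by $\|\oM(\theta)-\oM(\theta_0)\|\le B_n\|\theta-\theta_0\|$ on a neighborhood of $\theta_0$, with $B_n=O_p(1)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:ext}.

\section{Concluding Remarks}
\label{sec:con}

We have derived the large-sample theory of the DNC estimator from a truncation, a count and a Taylor expansion. The proof also shows what each dependence condition does. The decay condition separates a unit from everything outside its $\xi$-neighborhood. The density condition with $\nu=2$ makes the linear term of the expansion asymptotically nonrandom, and with $\nu=1$ it makes the remainder negligible. Estimation of $\sigma^2$, the subject of Theorem~4 of ETT, involves separate conditions on a kernel and a bandwidth and is not treated here.

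\begin{thebibliography}{99}

\bibitem[Bolthausen(1982)]{bolt}
Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. \emph{Annals of Probability} 10, 1047--1050.

\bibitem[Davydov(1968)]{davydov}
Davydov, Yu.~A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications} 13, 691--696.

\bibitem[Doukhan et~al.(2005)]{dlly}
Doukhan, P., Lang, G., Louhichi, S., and Ycart, B. (2005). A functional central limit theorem for interacting particle systems on transitive graphs. arXiv:math-ph/0509041.

\bibitem[Doukhan and Louhichi(1999)]{dl}
Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. \emph{Stochastic Processes and Their Applications} 84, 313--342.

\bibitem[Egami and Tchetgen Tchetgen(2021)]{ett}
Egami, N. and Tchetgen Tchetgen, E.~J. (2021). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. arXiv:2109.01933. Published in \emph{Journal of the Royal Statistical Society, Series B} 86 (2024), 487--511. Numbering follows the 2021 preprint.

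\bibitem[Kojevnikov et~al.(2021)]{kms}
Kojevnikov, D., Marmer, V., and Song, K. (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908. Numbering follows arXiv:1903.01059.

\bibitem[Miao and Tchetgen Tchetgen(2018)]{miao}
Miao, W. and Tchetgen Tchetgen, E.~J. (2018). A confounding bridge approach for double negative control inference on causal effects. arXiv:1808.04945.

\bibitem[Newey and McFadden(1994)]{nm}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Volume 4, 2111--2245. Elsevier.

\bibitem[Sasaki(2025)]{sasaki}
Sasaki, Y. (2025). GMM and M estimation under network dependence. arXiv:2503.00290.

\bibitem[Stein(1972)]{stein}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, Volume 2, 583--602.

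\bibitem[Tikhomirov(1980)]{tikh}
Tikhomirov, A.~N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications} 25, 790--809.

\bibitem[Yap(2026)]{yap}
Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.

\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Identification}

\subsection{Proof of Theorem~\ref{th:id}}
\label{app:id}

Fix a unit and drop its index. For every $a$,
\begin{align*}
\E\{Y(a)-h(W,a,X)\mid U,X\}
&=\E\{Y-h(W,a,X)\mid A=a,U,X\}\\
&=\E\{Y-h(W,a,X)\mid Z,A=a,U,X\}.
\end{align*}
Both equalities follow by applying Assumptions~\ref{as:id}.1 and~\ref{as:id}.2 to the two terms separately, with $Y=Y(a)$ when $A=a$. The middle expression vanishes by Assumption~\ref{as:id}.3. Averaging the first expression over $(U,X)$ gives $\E\{Y(a)\}=\E\{h(W,a,X)\}$. Averaging the last over $U$ given $(Z,A=a,X)$ gives \eqref{eq:obs}. The difference of two solutions of \eqref{eq:obs} is zero by Assumption~\ref{as:id}.4. \qed

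\section{Asymptotic Properties}

\subsection{Proof of Lemma~\ref{lem:cov}}
\label{app:cov}

With $V'$ an independent copy of the array, the covariance equals $\E[f(V_I)\{g(V_J)-g(V'_J)\}]$. Let $R$ be the largest absolute value of an entry of $V_I$, $V_J$ or $V'_J$. Bounding the maximum by a sum gives $\E(R^p)\le C|I||J|$. For $K\ge1$, truncate every entry by $x\mapsto\max\{-K,\min(x,K)\}$. The integrand is unchanged if $R\le K$, and otherwise it changes by at most $CR^q\le CK^{q-p}R^p$. After truncation we have a covariance of bounded Lipschitz functions of $V_I$ and $V_J$, to which \eqref{eq:psi} applies. Hence
\[
|\Cov\{f(V_I),g(V_J)\}|\le C|I||J|\,(K^q\beta_s+K^{q-p}).
\]
Take $K=(\bar\beta/\beta_s)^{1/p}$, where $\bar\beta=\sup_{n,s}\beta_{n,s}$. If $\beta_s=0$, let $K\to\infty$ instead. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Terms at infinite distance vanish. For $d(i,k)=s<\infty$, let
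\[
D_{ik}=|\{j:j\sim i,\ d(j,k)\ge s\}|=|\tcN(i;\xi)\setminus\tcN(k;s-1)|.
\]
By H\"older's inequality,
\[
\sum_{i,k:\,d(i,k)=s}D_{ik}^\nu\le\sum_i|\cN(i;s)|\max_{k\in\cN(i;s)}D_{ik}^\nu\le n\,r_n(s,\xi;\nu).
\]
Assumption~\ref{as:dep}.2 therefore gives
\begin{equation}\label{eq:D}
\sum_{i,k:\,d(i,k)<\infty}D_{ik}^\nu\,\beta_{d(i,k)}^{1-(\nu+2)/p}=o(n^{1+\nu/2}),\qquad\nu=1,2.
\end{equation}
For $\nu=1$, the terms with $i=k$ add up to $|\cP|$, which proves the first claim.

Since $\cP$ is symmetric, we lose at most a factor of four in the two remaining sums by keeping only the tuples whose distance is attained by $i$ and $k$. Given $(i,k)$, there are then at most $D_{ik}$ choices of $j$ and at most $D_{ki}$ choices of $l$. Both claims follow from \eqref{eq:D}, the last because $D_{ik}D_{ki}\le(D_{ik}^2+D_{ki}^2)/2$. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}
\label{app:clt}

Put $T_i=\sum_{j\sim i}V_j$ and $Q=\sum_iV_iT_i=\sum_{(i,j)\in\cP}V_iV_j$.

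\paragraph{Variance.}
Since $p>4$, we have $1-2/p\ge\frac23(1-1/p)$. Lemma~\ref{lem:cov} with $q=2$ and Assumption~\ref{as:dep}.1 give
\begin{equation}\label{eq:bias}
|v^2-\E(Q)|\le\sum_{(i,j)\notin\cP}|\Cov(V_i,V_j)|\le Cn^2\beta_\xi^{1-2/p}=o(n).
\end{equation}
As $|\E(Q)|\le C|\cP|$, it follows that $v^2=o(n^{3/2})$. Chebyshev's inequality gives $S/n=o_p(n^{-1/4})$.

\paragraph{Normality.}
The $V_i$ are centered, and $S-T_i$ involves only units farther than $\xi$ from $i$. Apply Lemma~\ref{lem:cov} with $q=1,4,3$ in turn, in the first case to real and imaginary parts. By Assumption~\ref{as:dep}.1 and Lemma~\ref{lem:count}, uniformly in $|u|\le1$,
\begin{align}
\sum_i\big|\E\{V_ie^{\iota u(S-T_i)}\}\big|&\le Cn^2\beta_\xi^{1-1/p}=o(n^{1/2}),\label{eq:far}\\
\Var(Q)&=\sum_{(i,j)\in\cP}\sum_{(k,l)\in\cP}\Cov(V_iV_j,V_kV_l)=o(n^2),\label{eq:var}\\
\sum_i\E(|V_i|T_i^2)&=\sum_{(i,j)\in\cP}\sum_{k\sim i}\Cov(|V_i|V_j,V_k)=o(n^{3/2}).\label{eq:rem}
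\end{align}
By \eqref{eq:bias} and \eqref{eq:var}, $\E|Q-v^2|=o(n)$.

The inequality $|e^{-\iota x}-1+\iota x|\le x^2/2$, used at $x=uT_i$, yields
\[
\Big|\sum_iV_ie^{\iota u(S-T_i)}-(S-\iota uQ)e^{\iota uS}\Big|\le\frac{u^2}{2}\sum_i|V_i|T_i^2.
\]
Taking expectations and replacing $Q$ by $v^2$, we obtain
\[
\big|\E\{(S-\iota uv^2)e^{\iota uS}\}\big|\le o(n^{1/2})+|u|\,o(n)+u^2\,o(n^{3/2}).
\]
Set $u=t/v$ and $\varphi(t)=\E(e^{\iota tS/v})$. The left side equals $v\,|\varphi'(t)+t\varphi(t)|$. Because $n^{1/2}=O(v)$, the right side is $o(v)$ uniformly for bounded $t$. Thus the derivative of $e^{t^2/2}\varphi(t)$ tends to zero uniformly on bounded intervals. Since $\varphi(0)=1$, we get $\varphi(t)\to e^{-t^2/2}$ for every $t$. By L\'evy's continuity theorem, this is equivalent to $S/v\xrightarrow{d}\textnormal{Normal}(0,1)$. \qed

\subsection{Proof of Theorem~\ref{th:est}}
\label{app:est}

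For bounded nonrandom vectors $c_n$, the array $c_n^\top[m_i(\theta)-\E\{m_i(\theta)\}]$ is admissible, because composing with these affine maps multiplies the Lipschitz constants in \eqref{eq:psi} by at most $\|c_n\|$. The same holds for the centered entries of the Jacobian. Lemma~\ref{lem:clt} therefore gives, for each $\theta$,
\begin{equation}\label{eq:lln}
\om(\theta)-\E\{\om(\theta)\}=o_p(n^{-1/4}),\qquad \oM(\theta_0)-M_0=o_p(n^{-1/4}).
\end{equation}

\paragraph{Consistency.}
Since $\hth$ is a minimizer, $\|\om(\hth)\|\le C\|\om(\theta_0)\|=o_p(1)$. By \eqref{eq:lln} and Assumption~\ref{as:gmm}.3, $\limsup_n\|\E\{\om(\theta)-\om(\theta')\}\|$ tends to zero with $\|\theta-\theta'\|$. So $\kappa(\theta)=\liminf_n\|\E\{\om(\theta)\}\|$ is continuous.

Fix $\varepsilon>0$. On the compact set $\Theta_\varepsilon=\{\theta\in\Theta:\|\theta-\theta_0\|\ge\varepsilon\}$, Assumption~\ref{as:gmm}.4 gives $\kappa\ge3c$ for some $c>0$. Choose a finite $\delta$-net in $\Theta_\varepsilon$. With probability tending to one, $\|\om\|>2c$ at every point of the net while $\|\om(\hth)\|<c$. Hence
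\[
\limsup_n\Pr(\hth\in\Theta_\varepsilon)\le\limsup_n\Pr\Big\{\sup_{\|\theta-\theta'\|\le\delta}\|\om(\theta)-\om(\theta')\|>c\Big\}.
\]
Letting $\delta\downarrow0$ proves $\hth\xrightarrow{p}\theta_0$.

\paragraph{Asymptotic Normality.}
With probability tending to one, $\hth$ lies in an open ball about $\theta_0$ inside $\Theta$. There the first-order condition and the mean value theorem give
\[
\oM(\hth)^\top\Omega\,\om(\hth)=0,\qquad \om(\hth)=\om(\theta_0)+\widetilde M(\hth-\theta_0),
\]
where each row of $\widetilde M$ is the corresponding row of $\oM$ at a point between $\theta_0$ and $\hth$. By consistency, \eqref{eq:lln} and Assumption~\ref{as:gmm}.3, both $\oM(\hth)$ and $\widetilde M$ equal $M_0+o_p(1)$. The matrices $M_0$ and $(M_0^\top\Omega M_0)^{-1}$ are bounded by Assumptions~\ref{as:gmm}.2 and~\ref{as:gmm}.4. Thus, with probability tending to one,
\begin{equation}\label{eq:lin}
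\hth-\theta_0=-\{\oM(\hth)^\top\Omega\widetilde M\}^{-1}\oM(\hth)^\top\Omega\,\om(\theta_0)=-\{\Gamma_0+o_p(1)\}\,\om(\theta_0).
\end{equation}
The array $V_i=-e_1^\top\Gamma_0m_i(\theta_0)$ is admissible, and its sum $S$ has variance $v^2=n\sigma^2$. Moreover, $\E\|\sqrt n\,\om(\theta_0)\|^2=\tr\Lambda_0=O(\sigma^2)$. The first coordinate of \eqref{eq:lin} therefore reads
\[
\frac{\widehat\tau(a,a')-\tau(a,a')}{\sqrt{\sigma^2/n}}=\frac Sv+o_p(1).
\]
Since $\sigma^2$ is bounded away from zero, Lemma~\ref{lem:clt} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{th:ext}}
\label{app:ext}

\paragraph{Distant Units.}
Lemma~\ref{lem:cov} is unchanged for finite $s$. The proof of Lemma~\ref{lem:count} still bounds $|\cP|$ and the parts of the two sums at distance at most $\xi$. Hence \eqref{eq:bias} and \eqref{eq:far} stand, and so does \eqref{eq:rem}, where $k\sim i$. It remains to prove $\E|Q-\E(Q)|=o(n)$ without \eqref{eq:var}.

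Define $\widetilde Q$ like $Q$, with every $V_i$ truncated at $K=n^{1/p}$. The truncation estimate in Section~\ref{app:cov} gives
\[
\E|Q-\widetilde Q|\le C|\cP|K^{2-p}=o(n^{1/2+2/p})=o(n).
\]
Expand $\Var(\widetilde Q)$ as in \eqref{eq:var}. Products of two truncated variables have degree two, uniformly in $K$, so the terms at distance at most $\xi$ contribute $o(n^2)$ as before. By \eqref{eq:psi} with $s=\xi$ and Assumption~\ref{as:dep}.1, all other terms together contribute at most $C|\cP|^2K^4\beta_\xi=o(n^b)$, where
\[
b=3+\frac4p-\frac{3p}{2(p-1)}=2-\frac{(p-2)(p-4)}{2p(p-1)}<2.
\]
Therefore $\E|Q-\E(Q)|\le2\,\E|Q-\widetilde Q|+\Var(\widetilde Q)^{1/2}=o(n)$, and Lemma~\ref{lem:clt} continues to hold.

\paragraph{Unbalanced Variances.}
The condition on $\tr\Lambda_0$ was used only after \eqref{eq:lin}. By \eqref{eq:lln} and \eqref{eq:lin}, both $\om(\theta_0)$ and $\hth-\theta_0$ are $o_p(n^{-1/4})$. The Lipschitz condition and \eqref{eq:lln} then put $\oM(\hth)$ and $\widetilde M$ within $o_p(n^{-1/4})$ of $M_0$. So the $o_p(1)$ in \eqref{eq:lin} is $o_p(n^{-1/4})$, and
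\[
\hth-\theta_0=-\Gamma_0\,\om(\theta_0)+o_p(n^{-1/2}).
\]
As $\sigma^2$ is bounded away from zero, the standardized estimator again equals $S/v+o_p(1)$. \qed

\end{document}
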